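\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\dl}{\partial_\lambda}

\title{The Value of Information Under Rationing:\\
Common Priority, Nested Logit Beliefs, and Welfare}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks when applicants benefit from learning about their own preferences in a matching market whose cutoffs clear in expectation, with one lottery number per applicant. Applicants start from a common generalized extreme value distribution of beliefs. Each may then receive unbiased news that is independent of her current belief. I show that such news never lowers total welfare, for any capacities and taste parameters, if and only if institutions share one priority ranking and the nests of the taste distribution form a tree. The proof rests on an exact nonparametric test for markets with a common priority and common initial beliefs: the private value of information must cover the price of the seats it uses. With plain logit beliefs and arbitrary priorities, an applicant who holds no probabilistic offer is never hurt by her own independent news. I also show that a common priority alone does not make full disclosure Pareto efficient.
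\end{abstract}

\newpage
\section{Introduction}

Visit days, school guides and counseling are meant to help applicants discover which institution suits them. An applicant whose offers are fixed can only gain from such information (Blackwell, 1953). But offers are not fixed. When information changes acceptance rates, institutions change how many applicants they admit, and a seat taken by one applicant is lost to another.

Ho (2025) studies this feedback in a market where cutoffs equate expected enrollment with capacity. That paper gives an example in which more information leads to a Pareto worse outcome. It asks which structures of priorities or preferences guarantee that welfare increases with information.

Restricting priorities is not enough. Ho's Proposition 5.1 states that full disclosure is Pareto efficient under a common priority, but Section 3.1 below gives a counterexample with two students. Rationing by lottery does not distinguish an applicant who wants a seat badly from one who barely wants it, and information can create more applicants of the second kind. For the same reason, no distribution of beliefs with full support is safe against every Blackwell improvement. A positive result has to restrict both tastes and the form of learning.

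I consider \emph{independent news}: the revision of an applicant's expected utilities has mean zero and is independent of their current values. This is what happens when she observes a new, independent attribute of the programs. The news may otherwise have any distribution. It may be correlated across programs and may differ across applicants. For current beliefs I use the network generalized extreme value family, which includes the logit, nested logit and cross-nested logit models of applied work. Such a model is built on a family of nests, which are groups of programs regarded as similar.

My main result answers Ho's question for this class. Suppose applicants share an initial distribution of beliefs. Then independent news weakly raises total welfare, for all capacities and parameters, if and only if two conditions hold: all programs rank applicants in the same way, and any two nests are disjoint or nested. Under these conditions, total welfare also weakly rises in every top segment of the ranking. If two programs disagree about one pair of applicants, or if two nests cross, there is a market in which news for a single applicant lowers total welfare.

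The proof attaches a price to each scarce seat. Under a common priority, the effect of information on welfare splits into a private gain and a congestion cost at these prices. This gives a finite list of linear inequalities that is necessary and sufficient for a change of beliefs to be safe, with no assumption on functional form. The main work is to prove that, on a tree of nests, seat prices never become high enough to outweigh the private gain.

Two further results allow applicants to differ. With a common priority and individual nested logit beliefs, independent news never produces a Pareto worse outcome. With plain logit beliefs, priorities can be arbitrary: an applicant without a probabilistic offer never loses from her own independent news. The self-inflicted loss in Ho's example, which is suffered by such an applicant, therefore cannot occur in this class.

\subsection{Related Literature}

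The model is that of Ho (2025), which builds on the cutoffs of Azevedo and Leshno (2016). That information can be socially harmful goes back to Hirshleifer (1971). In assignment problems, Dasgupta (2022) shows that revealing agents' true ordinal rankings is almost never welfare maximizing, and she gives conditions under which a simple recommendation signal does well. Her planner designs the signal. I look for markets in which a whole class of signals is beneficial without any design.

A second strand studies costly information acquisition (Bade, 2015; Immorlica et al., 2020; Noda, 2022). In Artemov (2021) and Artemov and Pan (2026), students start from a common ranking, and learning relieves congestion by dispersing their choices. Here students are already partly informed, so news can also concentrate demand. This is a practical concern for information interventions (Chiang et al., 2026). With a single rationed good, the comparison turns on the mean surplus of those who demand it, as in Bulow and Klemperer (2012). Shadow prices of seats in a large market appear in Ashlagi and Shi (2016).

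The form of the main theorem follows structural characterizations in other settings. Ergin (2002) identifies the priorities for which stability is compatible with efficiency. Milchtaich (2006) identifies the networks immune to Braess's paradox, and Acemoglu et al.\ (2018) identify those in which learning about additional routes cannot hurt a traveler. The identity linking expected utility to choice probabilities, which I use in the proof, is the standard inversion of Hotz and Miller (1993) and Berry (1994).

Section 2 sets up the model. Section 3 gives the counterexample and the test based on seat prices. Section 4 presents the main result, and Section 5 treats heterogeneous students. Section 6 concludes. Proofs are in the Appendix.

\section{Model}

There are students $s_1,\dots,s_t$ and a finite set $P$ of programs. Program $p$ has a strict priority $\mathcal R_p$ over students and a real capacity $M_p\ge0$. A student may also be read as a cohort of unit mass. An outside option $0$ is always available. Let $A=P\cup\{0\}$. A \emph{choice set} is a subset of $A$ that contains $0$.

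\subsection{Beliefs and News}

A student's signal matters only through the random vector $v_k\in\mathbb R^A$ of posterior expected utilities that it induces. I call $v_k$ her \emph{belief}. For a choice set $C$, let
\[
W_k(C)=\E\max_{p\in C}v_{kp},
\]
and let $d_k(C)\in\mathbb R^A$ be her vector of choice probabilities. Except in Section 3.1, beliefs are \emph{regular}: they have finite means, ties have probability zero, and every ranking of $A$ has positive probability.

\begin{definition}
A student receives \textbf{independent news} if her belief changes from $v$ to $v'=v+\xi$, where $\xi$ is independent of $v$ and $\E\xi=0$.
\end{definition}

This is a Blackwell improvement, from observing $v$ to observing $(v,\xi)$. The distribution of $\xi$ may depend on the student, and $\xi=0$ is allowed. Primes denote quantities after the news, and \emph{baseline} means before it.

\subsection{Cutoffs and Market Clearing}

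Each student draws a uniform lottery number $\ell\in(0,1]$, independent of her signals. The \emph{student point} $(k,\ell)$ has rank $\ell+|\{s\ne s_k: s\,\mathcal R_p\,s_k\}|$ at $p$. Under a cutoff $b\in[0,t]^P$, her choice set $C(k,\ell,b)$ consists of $0$ and the programs $p$ at which her rank is at most $b_p$. A fractional cutoff is thus a probabilistic offer to the last student admitted.\footnote{This is the formulation in Appendix B of Ho (2025). The main text of that paper lets programs randomize independently. The two differ only when one student holds probabilistic offers from several programs. My results are for the single lottery.} Expected demand and utility are
\[
D_p(b)=\sum_k\int_0^1 d_{kp}(C(k,\ell,b))\,d\ell,\qquad
U_k(b)=\int_0^1 W_k(C(k,\ell,b))\,d\ell .
\]
The cutoff \emph{clears the market} if $D_p(b)\le M_p$ for every $p$, with equality when $b_p<t$.

\begin{lemma}\label{lem:unique}
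For regular beliefs, exactly one cutoff clears the market.
\end{lemma}

I write $U_k$ for utility at this cutoff and call $\sum_kU_k$ \emph{total welfare}.

\subsection{Nests}

A \emph{nest structure} $\N$ is a family of subsets of $P$, each with at least two elements. It is \textbf{laminar} if any two members are disjoint or one contains the other. The \emph{nodes} are the members of $\N$, the set $A$, and all singletons. The \emph{children} of a node are the maximal nodes properly contained in it. The nodes form a tree exactly when $\N$ is laminar.

Give each non-singleton node $N$ a scale $\mu_N>0$, with $\mu_K\le\mu_N$ whenever $K\subset N$. Give each child $K$ of $N$ a weight $\alpha_{NK}>0$. For $z\in\mathbb R^A$ and a choice set $C$, define inclusive values on the nodes that meet $C$ by
\begin{equation}\label{eq:I}
I_{\{p\}}=z_p,\qquad I_N=\mu_N\log\sum_{K}\alpha_{NK}\exp(I_K/\mu_N),
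\end{equation}
where $K$ ranges over the children of $N$ that meet $C$. Let $V(C,z)=I_A$.

I use the following standard fact (McFadden, 1978; Cardell, 1997; Daly and Bierlaire, 2006). There is a random vector $\epsilon$, with a density of full support, such that $\E\max_{p\in C}(z_p+\epsilon_p)=V(C,z)$ for all $C$ and $z$. The corresponding choice probabilities are $d(C,z)=\nabla_zV(C,z)$.

\begin{definition}
An \textbf{$\N$-belief} is a belief $\delta+\epsilon$, for some qualities $\delta\in\mathbb R^A$, scales and weights. It is \textbf{nested logit} if $\N$ is laminar, and \textbf{logit} if all scales are equal.
\end{definition}

These beliefs are regular, and they remain so after independent news. For nested logit and logit beliefs the weights can be absorbed into $\delta$. I then use the tree representation with all weights equal to one, which for logit has no nests.

\section{The Cost of Congestion}

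\subsection{An Example}

This example uses Ho's finite state space and has no outside option. Programs $p_1$ and $p_2$ have one seat each, and both rank $s_1$ above $s_2$. Program $p_2$ yields utility zero. The utilities from $p_1$ are as follows.
\begin{center}
\begin{tabular}{|c|c|c|c|}\hline
State & Probability & $s_1$ & $s_2$\\\hline
$\omega_1$ & $1/2$ & $2$ & $10$\\\hline
$\omega_2$ & $1/4$ & $-1$ & $1$\\\hline
$\omega_3$ & $1/4$ & $-1$ & $-3$\\\hline
\end{tabular}
\end{center}
Under full disclosure, $s_1$ uses half of the seat at $p_1$, and $s_2$ accepts an offer from $p_1$ with probability $3/4$. The largest clearing cutoff is $(5/3,2)$, so $U_2=\frac23\cdot\frac{21}4=\frac72$.

Now let $s_2$ learn only whether the state is $\omega_1$. She accepts with probability $1/2$, the cutoff $(2,2)$ clears the market, and $U_2=5$. In both cases $U_1=1$.

Full disclosure is therefore Pareto dominated under a common priority, contrary to Proposition 5.1 of Ho (2025). The proof there lets a student spend her share of a seat in the states where she values it most. A lottery that is independent of the state does not do this.

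\subsection{Seat Prices}

Suppose that the priority is $s_1,\dots,s_t$ at every program and that all students have the same baseline belief distribution $v$. Choice sets shrink as we move down the ranking and programs fill up.

\begin{definition}
A \textbf{chain} is a sequence of choice sets $C_0\subset\dots\subset C_J$ with $C_j=C_{j-1}\cup\{p_j\}$. Its \textbf{seat prices} $\lambda\in\mathbb R^A$ vanish outside $\{p_1,\dots,p_J\}$ and satisfy
\begin{equation}\label{eq:price}
W(C_j)-\lambda\cdot d(C_j)=W(C_0),\qquad j=0,\dots,J.
\end{equation}
A belief $v'$ \textbf{covers its congestion cost} relative to $v$ if, for every chain, with $C=C_J$,
\begin{equation}\label{eq:test}
W'(C)-W(C)\ \ge\ \lambda\cdot\bigl(d'(C)-d(C)\bigr).
\end{equation}
\end{definition}

System \eqref{eq:price} is triangular with a positive diagonal, so it determines $\lambda$. In a market where $p_J$ fills first, $p_{J-1}$ fills next, and the options in $C_0$ never fill, $\lambda_p$ is the marginal effect of capacity at $p$ on total welfare. The left side of \eqref{eq:test} is the usual value of information. The right side is what the change in behavior costs those further down the list.

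\begin{proposition}\label{prop:test}
Assume a common priority and a common regular baseline $v$.
\begin{enumerate}
\item[(i)] Suppose each new belief $v_k'$ covers its congestion cost. Then, for all capacities and all $j$, $\sum_{k\le j}U_k'\ge\sum_{k\le j}U_k$. Moreover, if only $s_1,\dots,s_j$ switch to their new beliefs, total welfare is nondecreasing in $j$.
\item[(ii)] Suppose $v'$ does not cover its congestion cost. Then there are capacities and $\theta\in(0,1)$ such that giving $s_1$ the belief $v'$ with probability $\theta$, and $v$ otherwise, strictly lowers $U_1$ and leaves every other utility unchanged.
\end{enumerate}
\end{proposition}

The test is preserved by mixing beliefs, so the two parts give an exact characterization. Part (i) allows large changes, which may alter the order in which programs fill. The proof informs student points one at a time from the top. At each step everyone below still has the baseline belief, so the relevant prices are those of some baseline chain.

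\section{Main Result}

\subsection{When Independent News Is Safe}

\begin{theorem}\label{thm:main}
Fix the students, the programs' priorities and a nest structure $\N$. The following are equivalent.
\begin{enumerate}
\item[(a)] For all capacities, every $\N$-belief distribution common to all students, and every profile of independent news, total welfare after the news is at least its baseline value.
\item[(b)] All programs have the same priority, and $\N$ is laminar.
\end{enumerate}
Under (b), the total welfare of the $j$ highest-priority students weakly rises for every $j$. Total welfare is also nondecreasing as the news is extended down the ranking.
\end{theorem}

Sufficiency has two steps. First, on a tree, Jensen's inequality gives a lower bound on the value of news in terms of the new choice probabilities. There is one such bound for each option $p$. Second, a particular linear combination of these bounds is exactly \eqref{eq:test}. Its coefficients are
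\[
\beta_p=d_p(C,\delta)-\lambda\cdot\nabla_z d_p(C,\delta),
\]
so the argument works only if they are nonnegative. The number $\beta_p$ is the effect of improving option $p$ on a student's utility, net of the seats she uses. Lemma \ref{lem:key} proves that it is positive for every chain on every tree.

Both necessity arguments use news about a program $q$ that few students choose. With conflicting priorities, a student drawn to $q$ displaces someone who then takes a scarce seat elsewhere, and this second displacement outweighs her gain. With crossing nests, $q$ has a close substitute in each of two nests. After one substitute fills, $q$ attracts students who have no close alternative, which makes its seats valuable. News given higher up the list, where both substitutes are available, diverts those seats to students who are nearly indifferent.

\subsection{Discussion}

When $t=1$, the model is random serial dictatorship with a continuum of agents (Che and Kojima, 2010). The theorem then says that, with nested logit beliefs, independent news weakly raises ex-ante utility however scarce the seats are. It also has a consequence for applied work. In a counterfactual that satisfies these assumptions, the sign of the welfare effect is fixed before any parameter is estimated.

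The proof of sufficiency uses the new belief only through inequality \eqref{eq:star} below. That inequality also holds when $\E\xi\ge0$, and when $\delta+\epsilon$ is replaced by $\delta+c\epsilon$ with $c\ge1$. Under (b), total welfare is therefore nondecreasing in the quality of every program and in the overall scale of the taste shocks.

Independence of the news cannot simply be dropped. Take one student, one program $p$ and any regular belief. Put $X=v_p-v_0$ and let $0<M_p<\Pr(X>0)$. Her gain over the outside option is $M_p\E[X^+]/\Pr(X>0)$. Whenever $X<0$, let a further signal move $X$ to $\theta$ with probability $1-\theta$, and to $(X-\theta(1-\theta))/\theta$ otherwise. This is a mean-preserving spread. As $\theta\to0$ she accepts almost every offer, and her gain falls to $M_p\E[X^+]$.

\section{Heterogeneous Students}

\subsection{Common Priority}

When students differ, news may move seats toward those who value them less. A Pareto guarantee still holds.

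\begin{proposition}\label{prop:pareto}
Assume a common priority. Let each student have her own nested logit baseline, with her own tree and parameters. After any profile of independent news, the highest-priority student whose utility or enrollment probabilities change, if there is one, is strictly better off. Hence the new outcome is never Pareto dominated by the baseline, and a student who alone receives news never loses.
\end{proposition}

This is a valid counterpart of Ho's Proposition 5.1. Within this class, a student who could commit to ignoring an independent signal would have no reason to do so.

\subsection{Arbitrary Priorities}

Let $b$ and $b'$ be the clearing cutoffs before and after the news, and let $Q=\{p:b_p'<b_p\}$ be the set of programs that become more selective. Let $G(k,\ell)$ be the change in expected utility of a student point. Let $y(k,\ell)>0$ be her baseline probability of choosing an option outside $Q$.

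\begin{proposition}\label{prop:logit}
Let priorities be arbitrary.
\begin{enumerate}
\item[(i)] Suppose $s_k$ has a logit baseline and holds no probabilistic offer under $b$. If she alone receives independent news, then $U_k'\ge U_k$, whatever regular beliefs the others have.
\item[(ii)] Suppose every $s_k$ has a logit baseline, with her own qualities and scale $\sigma_k$. After any profile of independent news,
\[
\sum_k\int_0^1 y\,e^{-G/\sigma_k}\,d\ell\ \le\ \sum_k\int_0^1y\,d\ell,
\qquad\text{and so}\qquad
\sum_k\int_0^1\frac{y}{\sigma_k}\,G\,d\ell\ \ge\ 0 .
\]
\end{enumerate}
\end{proposition}

Part (ii) says that some welfare sum with strictly positive weights weakly rises. In particular, if a positive measure of student points lose, then a positive measure gain. The weights depend on the news, so this is consistent with Theorem \ref{thm:main}.

\section{Concluding Remark}

Information is safe in a market with a common priority when its private value covers the price of the seats it uses. For independent news and a common generalized extreme value baseline, a welfare guarantee holds exactly when priorities agree and nests do not cross.

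The converse is a worst-case statement. It allows real capacities and news that reaches only one student, and it does not say that every market with crossing nests or conflicting priorities is harmed. I do not know which priorities are safe when all students must receive the same news, or whether the positive result survives when programs run independent lotteries. For tastes outside the family studied here, Proposition \ref{prop:test} reduces the question under a common priority to a finite computation.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Acemoglu, D., Makhdoumi, A., Malekian, A., \& Ozdaglar, A. (2018). Informational Braess' paradox: The effect of information on traffic congestion. \emph{Operations Research}, 66(4).

Artemov, G. (2021). Assignment mechanisms: Common preferences and information acquisition. \emph{Journal of Economic Theory}, 198.

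Artemov, G., \& Pan, S. (2026). Priority transparency, admission chances, and information acquisition in school choice. arXiv:2608.20698.

Ashlagi, I., \& Shi, P. (2016). Optimal allocation without money: An engineering approach. \emph{Management Science}, 62(4).

Azevedo, E. M., \& Leshno, J. D. (2016). A supply and demand framework for two-sided matching markets. \emph{Journal of Political Economy}, 124(5).

Bade, S. (2015). Serial dictatorship: The unique optimal allocation rule when information is endogenous. \emph{Theoretical Economics}, 10(2).

Berry, S. T. (1994). Estimating discrete-choice models of product differentiation. \emph{RAND Journal of Economics}, 25(2).

Blackwell, D. (1953). Equivalent comparisons of experiments. \emph{Annals of Mathematical Statistics}, 24(2).

Bulow, J., \& Klemperer, P. (2012). Regulated prices, rent seeking, and consumer surplus. \emph{Journal of Political Economy}, 120(1).

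Cardell, N. S. (1997). Variance components structures for the extreme-value and logistic distributions with application to models of heterogeneity. \emph{Econometric Theory}, 13(2).

Che, Y.-K., \& Kojima, F. (2010). Asymptotic equivalence of probabilistic serial and random priority mechanisms. \emph{Econometrica}, 78(5).

Chiang, E., et al. (2026). Personalized recommendations without inducing congestion: Mitigating disparities in the NYC high school match. arXiv:2610.08275.

Daly, A., \& Bierlaire, M. (2006). A general and operational representation of generalised extreme value models. \emph{Transportation Research Part B}, 40(4).

Dasgupta, S. (2022). Information design in matching markets. Working paper.

Ergin, H. I. (2002). Efficient resource allocation on the basis of priorities. \emph{Econometrica}, 70(6).

Hirshleifer, J. (1971). The private and social value of information and the reward to inventive activity. \emph{American Economic Review}, 61(4).

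Ho, Y.-T. (2025). Matching under preference uncertainty: Random allocation, informativeness, and welfare. arXiv:2511.09988, version of November 2025.

Hotz, V. J., \& Miller, R. A. (1993). Conditional choice probabilities and the estimation of dynamic models. \emph{Review of Economic Studies}, 60(3).

Immorlica, N., Leshno, J., Lo, I., \& Lucier, B. (2020). Information acquisition in matching markets: The role of price discovery. SSRN 3705049.

McFadden, D. (1978). Modelling the choice of residential location. In \emph{Spatial Interaction Theory and Planning Models}. North-Holland.

Milchtaich, I. (2006). Network topology and the efficiency of equilibrium. \emph{Games and Economic Behavior}, 57(2).

Noda, S. (2022). Strategic experimentation with random serial dictatorship. \emph{Games and Economic Behavior}, 133.

\endgroup

\appendix
\section{Omitted Proofs}

Given prices $\lambda$, write
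\[
g(C)=W'(C)-W(C)-\lambda\cdot\bigl(d'(C)-d(C)\bigr).
\]
Let $\dl=\lambda\cdot\nabla_z$ be the derivative in direction $\lambda$, with $\lambda$ held fixed. For an $\N$-belief, put $L(C,z)=V(C,z)-\dl V(C,z)$. Independent news then gives
\begin{equation}\label{eq:g}
g(C)=\E L(C,\delta+\xi)-L(C,\delta).
\end{equation}

\subsection{Proof of Lemma \ref{lem:unique}}

Existence is the argument of Ho (2025, Proposition 4.1). Demand $D_p$ is continuous, nondecreasing in $b_p$, nonincreasing in $b_{-p}$, and zero at $b_p=0$. The map that replaces each $b_p$ by the largest $x\in[0,t]$ with $D_p(x,b_{-p})\le M_p$ is therefore monotone. By Tarski's theorem it has a fixed point, which clears the market.

Suppose $b$ and $b'$ both clear and $Q=\{p:b_p'<b_p\}$ is nonempty. In moving from $b$ to $b'$, a student point loses only options in $Q$ and gains only options outside $Q$. Her probability of choosing in $Q$ weakly falls. It falls strictly if she loses some $p$, because she may rank $p$ first and $0$ second. A positive measure of points lose an option, so
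\[
\sum_{p\in Q}D_p(b')<\sum_{p\in Q}D_p(b)\le\sum_{p\in Q}M_p.
\]
But every program in $Q$ is full under $b'$, a contradiction. Hence $b'\ge b$, and by symmetry $b'=b$. \qed

\subsection{Proof of Proposition \ref{prop:test}}

\paragraph{Part (i).} Index student points by their common rank $s\in(0,t]$. Lemma \ref{lem:unique} holds, with the same proof, for a market consisting of any interval of points. Restricting the clearing outcome to an interval gives the clearing outcome of that interval, with the capacities left by the points above it.

Let $\Phi(m,T)$ be total welfare when a mass $T$ of baseline points shares capacities $m$. Fix a choice set $C$ and a chain with $C_J=C$. Consider the pairs $(m,T)$, with $m=0$ off $C$, for which some $\tau_0,\dots,\tau_J\ge0$ satisfy
\[
\sum_j\tau_j=T,\qquad
\sum_j\tau_jd_p(C_j)=m_p\ \ (p\in C\setminus C_0),\qquad
\sum_j\tau_jd_p(C_j)\le m_p\ \ (p\in C_0\setminus\{0\}).
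\]
These pairs form a polyhedral cone. On this cone, the market is cleared by giving $C_J,\dots,C_0$ to successive segments of lengths $\tau_J,\dots,\tau_0$. By \eqref{eq:price},
\begin{equation}\label{eq:Phi}
\Phi(m,T)=\sum_j\tau_jW(C_j)=T\,W(C_0)+\lambda\cdot m .
\end{equation}
The finitely many cones of chains ending at $C$ cover all pairs $(m,T)$ with $m=0$ off $C$. To see this, let $C_0$ consist of $0$ and the programs in $C$ whose clearing cutoff is $T$, and add the others in decreasing order of their cutoffs.

Now take the market with the new beliefs. Let $m(s)$ be the capacity left after the points in $(0,s]$, and let $R(s)$ be the total utility of those points. Fix $T\le t$ and define
\[
\Psi(s)=R(s)+\Phi(m(s),T-s),\qquad 0\le s\le T.
\]
Divide $[0,T]$ at the integers and at the new cutoffs. Inside each piece, the student $k$ and her choice set $C$ are fixed. On the closed piece, $m(s)$ vanishes off $C$, and each $m_p(s)$ falls at the constant rate $d'_{kp}(C)$. The path $(m(s),T-s)$ is thus a line segment, and we can divide it further into finitely many closed pieces that each lie in one cone. On such a piece, \eqref{eq:Phi} and \eqref{eq:price} show that $\Psi$ is affine with slope
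\begin{equation}\label{eq:slope}
W_k'(C)-\lambda\cdot d_k'(C)-W(C_0)=g_k(C)\ge0 .
\end{equation}
So $\Psi$ is nondecreasing.

For $T=j$, we have $\Psi(0)=\sum_{k\le j}U_k$ and $\Psi(j)=\sum_{k\le j}U_k'$. For $T=t$, $\Psi(j)$ is total welfare when only $s_1,\dots,s_j$ switch. Both claims follow.

\paragraph{Part (ii).} Take a chain with $g(C_J)<0$. Choose positive $\tau_0,\dots,\tau_J$ that sum to one and satisfy $\sum_j\tau_jg(C_j)<0$. Set $M_p=\sum_j\tau_jd_p(C_j)$ for $p\in C_J\setminus C_0$. Give programs in $C_0$ capacity $t$, and programs outside $C_J$ capacity zero. At the baseline, $s_1$ receives $C_j$ with probability $\tau_j$, everyone else receives $C_0$, and $U_1=W(C_0)+\lambda\cdot M$.

The mixed belief has choice probabilities $d^\theta=(1-\theta)d+\theta d'$. The equations
\[
\sum_j\tau_j^\theta d_p^\theta(C_j)=M_p\quad(p\in C_J\setminus C_0),\qquad\sum_j\tau_j^\theta=1
\]
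are triangular with a positive diagonal. So $\tau^\theta\to\tau$ as $\theta\to0$. For small $\theta$, the vector $\tau^\theta$ is positive and describes the clearing outcome. The other students still receive $C_0$, while
\[
U_1'=W(C_0)+\lambda\cdot M+\theta\sum_j\tau_j^\theta g(C_j)<U_1. \qed
\]

\subsection{Proof of Theorem \ref{thm:main}: Sufficiency}

Let $\N$ be laminar. Write $d_N=\sum_{p\in N}d_p$. Differentiating \eqref{eq:I} gives, for a child $K$ of $N$ that meets the choice set,
\begin{equation}\label{eq:share}
d_K/d_N=\exp\bigl((I_K-I_N)/\mu_N\bigr).
\end{equation}
Derivatives are evaluated at $z=\delta$.

\begin{lemma}\label{lem:key}
For every chain, with its seat prices $\lambda$, we have $\dl\log d_p(C_j,\delta)<1$ for all $j$ and all $p\in C_j$.
\end{lemma}

\begin{proof}
We use induction on $j$. For $j=0$ the derivative is zero, since $\lambda$ vanishes on $C_0$. Suppose the claim holds for $C$, and let $C^+=C\cup\{q\}$ be the next set in the chain. A superscript $+$ refers to $C^+$.

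Let $A=N_0\supset N_1\supset\dots\supset N_H$ be the nodes that contain $q$ and meet $C$. Abbreviate $\mu_i=\mu_{N_i}$ and $I_i=I_{N_i}$, and define
\[
\Delta_i=I_i^+-I_i>0,\qquad \rho_i=\dl\log\Delta_i,\qquad \eta_i=1-\dl\log d_{N_i}.
\]
Subtracting the price equations \eqref{eq:price} for $C$ and $C^+$ gives $\Delta_0=\dl\Delta_0$, so $\rho_0=1$. Also $\eta_0=1$. Each $\eta_i$ is positive by the induction hypothesis, because $\dl\log d_{N_i}$ is a weighted average of $\dl\log d_p$ over $p\in N_i\cap C$.

Adding $q$ changes only one child of each $N_i$. The child of $N_H$ that contains $q$ meets $C^+$ in $q$ alone. Hence, identically in $z$,
\begin{equation}\label{eq:diff}
e^{I_i^+/\mu_i}-e^{I_i/\mu_i}=
\begin{cases}
e^{I_{i+1}^+/\mu_i}-e^{I_{i+1}/\mu_i},& i<H,\\
e^{z_q/\mu_H},& i=H.
\end{cases}
\end{equation}

\emph{Step 1: every $\rho_i$ is positive.} For $i<H$, equations \eqref{eq:share} and \eqref{eq:diff} give
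\[
e^{\Delta_i/\mu_i}-1=\frac{d_{N_{i+1}}}{d_{N_i}}\bigl(e^{\Delta_{i+1}/\mu_i}-1\bigr).
\]
Let $h(x)=x/(1-e^{-x})$, which is increasing and exceeds one for $x>0$. Taking logarithms and applying $\dl$,
\begin{equation}\label{eq:rec}
h(\Delta_{i+1}/\mu_i)\,\rho_{i+1}-\eta_{i+1}=h(\Delta_i/\mu_i)\,\rho_i-\eta_i .
\end{equation}
I claim that $h(\Delta_i/\mu_i)\rho_i\ge\eta_i$ for all $i$. This holds for $i=0$. If it holds for $i$, then \eqref{eq:rec} gives $h(\Delta_{i+1}/\mu_i)\rho_{i+1}\ge\eta_{i+1}>0$. Thus $\rho_{i+1}>0$. Since $\mu_{i+1}\le\mu_i$ and $h$ is increasing, the claim follows for $i+1$.

\emph{Step 2: the old options.} Take $p\in C$, and let $N_a$ be the smallest of $N_0,\dots,N_H$ that contains $p$. Multiplying \eqref{eq:share} along the path from $A$ to $p$ gives
\[
\log d_p^+-\log d_p=-\frac{\Delta_0}{\mu_0}-\sum_{i=1}^a\Bigl(\frac1{\mu_i}-\frac1{\mu_{i-1}}\Bigr)\Delta_i .
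\]
The terms in parentheses are nonnegative, and $\dl\Delta_i=\rho_i\Delta_i>0$ by Step 1. Hence $\dl\log d_p^+<\dl\log d_p<1$.

\emph{Step 3: the new option.} By \eqref{eq:share} and \eqref{eq:diff},
\[
\frac{d^+_{N_{i+1}}}{d^+_{N_i}}=\frac{1-e^{-\Delta_i/\mu_i}}{1-e^{-\Delta_{i+1}/\mu_i}}\quad(i<H),
\qquad
\frac{d_q^+}{d^+_{N_H}}=1-e^{-\Delta_H/\mu_H}.
\]
Multiplying these,
\[
d_q^+=\bigl(1-e^{-\Delta_0/\mu_0}\bigr)\prod_{i=1}^H\frac{1-e^{-\Delta_i/\mu_i}}{1-e^{-\Delta_i/\mu_{i-1}}}.
\]
Let $f(x)=x/(e^x-1)$, which is decreasing and less than one for $x>0$. Then
\[
\dl\log d_q^+=f(\Delta_0/\mu_0)+\sum_{i=1}^H\rho_i\bigl[f(\Delta_i/\mu_i)-f(\Delta_i/\mu_{i-1})\bigr]<1,
\]
because each $\rho_i$ is positive and each bracket is nonpositive.
\end{proof}

\begin{lemma}\label{lem:cover}
Independent news added to a nested logit baseline covers its congestion cost. Inequality \eqref{eq:test} is strict unless $d'(C)=d(C)$.
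\end{lemma}

\begin{proof}
Set the scale of each singleton to zero. For a node $N\ne A$, let $\kappa_N\ge0$ be the scale of its parent minus its own scale. Sums over nodes below run over the nodes $N\ne A$ that meet $C$. For $p\in C$ we have $\kappa_{\{p\}}>0$ and $\sum_{N\ni p}\kappa_N=\mu_A$. Summing the logarithm of \eqref{eq:share} along the path to $p$, with each term multiplied by the parent's scale, gives
\begin{equation}\label{eq:HM}
V(C,z)=z_p-\sum_{N\ni p}\kappa_N\log d_N(C,z).
\end{equation}
By independence, $W'(C)=\E V(C,\delta+\xi)$ and $d_N'(C)=\E d_N(C,\delta+\xi)$. Put $z=\delta+\xi$ in \eqref{eq:HM} and apply Jensen's inequality:
\begin{equation}\label{eq:star}
W'(C)\ge\delta_p-\sum_{N\ni p}\kappa_N\log d_N'(C)\qquad(p\in C).
\end{equation}
Subtract \eqref{eq:HM} at $z=\delta$ and use $-\log x\ge1-x$. Omitting the argument $C$, we obtain
\begin{equation}\label{eq:lin}
W'-W\ge\sum_{N\ni p}\kappa_N\Bigl(1-\frac{d_N'}{d_N}\Bigr),
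\end{equation}
with strict inequality if $d_p'\ne d_p$.

Now take a chain ending at $C$ and put $\beta_p=d_p-\dl d_p$. By Lemma \ref{lem:key}, each $\beta_p$ is positive. They sum to one, and $\sum_{p\in N}\beta_p=d_N(1-\dl\log d_N)$. Averaging \eqref{eq:lin} with these weights yields
\begin{align*}
W'-W&\ge\sum_N\kappa_N(1-\dl\log d_N)(d_N-d_N')\\
&=\sum_{p\in C}(d_p-d_p')\sum_{N\ni p}\kappa_N(1-\dl\log d_N).
\end{align*}
Applying $\dl$ to \eqref{eq:HM} shows that the inner sum equals $\mu_A+\lambda\cdot d-\lambda_p$. Since $\sum_p(d_p-d_p')=0$, the right side equals $\lambda\cdot(d'-d)$. The inequality is strict if any instance of \eqref{eq:lin} is strict.
\end{proof}

Lemma \ref{lem:cover} and Proposition \ref{prop:test}(i) show that (b) implies (a), together with the last two claims of the theorem. \qed

\subsection{Proof of Theorem \ref{thm:main}: Necessity}

Write $w_p=e^{z_p}$ for $p\in C$, and $w_p=0$ otherwise. In both cases below, the news is $\xi_q=\pm\zeta$ with equal probability, with all other coordinates zero. By \eqref{eq:g},
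\begin{equation}\label{eq:taylor}
g(C)=\tfrac12\zeta^2\,\partial_q^2L(C,\delta)+O(\zeta^4),
\end{equation}
where $\partial_q=\partial/\partial z_q$. Receiving this news with probability $\theta$, and no news otherwise, is again independent news.

\paragraph{Case 1: priorities differ.} Choose programs $q,r$ and students $s_i,s_j$ such that $q$ ranks $s_i$ above $s_j$ and $r$ ranks $s_j$ above $s_i$. Give every other program capacity zero. Use a logit baseline with scale one, which is an $\N$-belief for every $\N$. Set $w_0=w_r=1$ and $w_q=x$, where $x>0$ is small.

Let $q$ admit $s_j$ with probability $a_q=1/2$, and let $r$ admit $s_i$ with probability $a_r=1/2$. Choose capacities equal to the resulting demands, and put $B=\{0,q,r\}$. Student $s_j$ receives $B$ with probability $a_q$, and $\{0,r\}$ otherwise. Student $s_i$ receives $B$ with probability $a_r$, and $\{0,q\}$ otherwise. No other choice set changes while $a_q,a_r\in(0,1)$.

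Define prices $\lambda_q,\lambda_r$, with all other prices zero, by $L(B,\delta)=L(\{0,r\},\delta)=L(\{0,q\},\delta)$. These equations are
\[
\lambda_q-\frac{\lambda_r}2=\frac{2+x}{x}\log\frac{2+x}2,\qquad
\lambda_r-\frac{x}{1+x}\lambda_q=(2+x)\log\frac{2+x}{1+x}.
\]
The system is nonsingular. Up to positive row factors, its matrix is the transpose of the Jacobian of $(D_q,D_r)$ in $(a_q,a_r)$, so that Jacobian is nonsingular too. As $x\to0$, we get $\lambda_r\to2\log2$ and $\lambda_q\to1+\log2$.

The terms of $V(\{0,q\},z)$ and $V(B,z)$ that are linear in $w_q$ are $w_q/w_0$ and $w_q/(w_0+w_r)$. Therefore
\[
\frac{\partial_q^2L(\{0,q\},\delta)}{x}=1-\lambda_q+O(x)\to-\log2,\qquad
\frac{\partial_q^2L(B,\delta)}{x}=\frac12\Bigl(1-\lambda_q+\frac{\lambda_r}2\Bigr)+O(x)\to0 .
\]
Fix a small $x$ and then a small $\zeta$. By \eqref{eq:taylor}, $g(\{0,q\})+g(B)<0$.

Give this news to $s_i$ with probability $\theta$. The clearing equations remain linear in $(a_q,a_r)$, and their solution $(a_q^\theta,a_r^\theta)$ tends to $(1/2,1/2)$ as $\theta\to0$. Both programs stay full, so $\lambda\cdot D$ is unchanged. The change in total welfare thus equals the change in the sum of utilities net of seat prices. By the choice of $\lambda$, moving the cutoffs has no effect on baseline net utilities. Total welfare therefore changes by
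\[
\theta\bigl[a_r^\theta g(B)+(1-a_r^\theta)g(\{0,q\})\bigr],
\]
which is negative for small $\theta$.

\paragraph{Case 2: the priority is common and $\N$ is not laminar.} Choose $N_1,N_2\in\N$ and programs $p\in N_1\setminus N_2$, $q\in N_1\cap N_2$ and $r\in N_2\setminus N_1$. Give scale $1/2$ to the nests contained in $N_1$ or $N_2$, and scale one to the other non-singleton nodes. Choose paths of parent--child links from $A$ to each of $\{0\},N_1,N_2$, from $N_1$ to each of $\{p\},\{q\}$, and from $N_2$ to each of $\{q\},\{r\}$. Give these links weight one, and let all other weights tend to zero.

For $C\subseteq\{0,p,q,r\}$, the limit of $e^{V(C,z)}$ is
\[
w_0+\sqrt{c_1w_p^2+c_2w_q^2}+\sqrt{c_3w_q^2+c_4w_r^2}
\]
for some positive constants $c_1,\dots,c_4$. After shifting qualities, and exchanging $p$ and $r$ if necessary, this becomes
\begin{equation}\label{eq:cross}
e^{V(C,z)}=w_0+\sqrt{w_p^2+w_q^2}+\sqrt{c\,w_q^2+w_r^2},\qquad 0<c\le1 .
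\end{equation}
The functions $V(C,\cdot)$ are convex and their limit is smooth, so their gradients also converge. A strict violation of \eqref{eq:test} for \eqref{eq:cross}, with two-point news, involves finitely many values and gradients. It therefore persists when the other weights are small and positive.

Take $w_0=2$, $w_p=w_r=1$ and $w_q=x$, and consider the chain
\[
C_0=\{0,p\}\subset C_1=\{0,p,q\}\subset C_2=\{0,p,q,r\}.
\]
Both $W(C_1)-W(C_0)$ and $d_q(C_1)$ equal $\sqrt c\,x/3+O(x^2)$, so $\lambda_q\to1$ as $x\to0$. Also $W(C_2)-W(C_0)\to\log\frac43$, $d_q(C_2)\to0$ and $d_r(C_2)\to\frac14$. Hence $\lambda_r\to4\log\frac43$.

With $Z=w_0+w_p+w_r$, we have the analytic expansion
\[
V(C_2,z)=\log Z+\frac{w_q^2}{2Z}\Bigl(\frac1{w_p}+\frac c{w_r}\Bigr)+O(w_q^4).
\]
Since $Z=4$ and $\dl\log Z=\lambda_r/4$,
\begin{align*}
\frac{2\,\partial_q^2L(C_2,\delta)}{x^2}
&=\Bigl(1-2\lambda_q+\frac{\lambda_r}4\Bigr)+c\Bigl(1-2\lambda_q+\frac{5\lambda_r}4\Bigr)+O(x^2)\\
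&\longrightarrow\Bigl(\log\frac43-1\Bigr)+c\Bigl(5\log\frac43-1\Bigr).
\end{align*}
This limit is affine in $c$. It is negative at $c=0$, and also at $c=1$ because $\log\frac43<\frac13$. So $g(C_2)<0$ for small $x$ and then small $\zeta$. Proposition \ref{prop:test}(ii) now gives a market in which independent news lowers total welfare. \qed

\subsection{Proof of Proposition \ref{prop:pareto}}

Let $s_k$ be the student in question. Enrollment above her is unchanged, so she faces the same residual capacities as before. Apply the proof of Proposition \ref{prop:test}(i) to the market consisting of her alone, with these capacities. By Lemma \ref{lem:cover}, $U_k'\ge U_k$.

If equality held, every slope \eqref{eq:slope} on a piece of positive length would be zero. Lemma \ref{lem:cover} would then give $d_k'(C)=d_k(C)$ for each choice set that she receives with positive probability after the news. The new cutoffs would clear her baseline market. By uniqueness, her enrollment probabilities would be unchanged, as well as her utility. This contradicts the choice of $s_k$.

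If she alone receives news, nobody above her is affected, which gives the last claim. \qed

\subsection{Proof of Proposition \ref{prop:logit}}

Take a point of a logit student with scale $\sigma$. Let $C$ and $C'$ be her choice sets before and after the news. Let $y'$ be her probability of choosing outside $Q$ after the news. Every $p\in C\setminus Q$ belongs to $C'$. For logit beliefs, \eqref{eq:star} and \eqref{eq:HM} give
\[
d_p'(C')\ge e^{(\delta_p-W'(C'))/\sigma}=d_p(C)\,e^{-G/\sigma}.
\]
Summing over $p\in C\setminus Q$,
\begin{equation}\label{eq:y}
y'\ge y\,e^{-G/\sigma}.
\end{equation}
Every program in $Q$ is full after the news, so
\begin{equation}\label{eq:mass}
\sum_k\int_0^1y'\,d\ell=t-\sum_{p\in Q}M_p\le\sum_k\int_0^1y\,d\ell .
\end{equation}
Together, \eqref{eq:y} and \eqref{eq:mass} give the first inequality in (ii). The second follows from $e^{-x}\ge1-x$.

For (i), the other students keep their beliefs. They lose only options in $Q$ and gain only options outside $Q$, so $y'\ge y$ at each of their points. By \eqref{eq:mass}, $\int_0^1 y'(k,\ell)\,d\ell\le\int_0^1 y(k,\ell)\,d\ell$. Since $s_k$ holds no probabilistic offer under $b$, the function $y(k,\cdot)$ is a positive constant. Inequality \eqref{eq:y} then gives $\int_0^1e^{-G(k,\ell)/\sigma}d\ell\le1$, and hence $U_k'-U_k=\int_0^1G(k,\ell)\,d\ell\ge0$. \qed

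\end{document}
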